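# MODEL COLLAPSE WITH MEMORY: EXACT LIMIT LAWS FOR SELF-TRAINED LINEAR AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model collapse is observed in next-token predictors, but its closed-form Gaussian theory concerns independent samples, where the candidate mechanisms are mean drift and variance contraction. We solve a loop in which the model also generates its own contexts: a scalar linear autoregression with context length $p$, refitted by least squares to $n$ of its own tokens. All results concern the limit $n\to\infty$ at generation $t=n\tau$, with limits in $\tau$ and $p$ taken afterwards.

We find a third mechanism, which operates even when the mean and the noise variance are known. From any stable start, and for any independent, identically distributed noise with all moments, the loop converges to a single law. Its partial autocorrelations are independent Beta variables, and all its relaxation rates are explicit integers. Under this law only a fraction of order $p^{-1/2}$ of a token's variance is new. As $p\to\infty$, the power spectrum condenses onto a random measure of dimension exactly $1/2$. Correcting the estimator's bias drives the model to a unit root. With $m$ fresh real examples per generation from a fixed autoregressive source, we obtain the entire steady-state distribution. Its expected forward KL tends to zero if and only if $m/p\to\infty$.

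## 1 INTRODUCTION

Generative models now produce part of the data on which their successors are trained. Repeating this cycle degrades them, a phenomenon called *model collapse* (Shumailov et al., 2024; Alemohammad et al., 2024).

The debate over the mechanism has had two sides. Suresh et al. (2024) quantified the loss of variance, while Schaeffer et al. (2025) stressed the drift of the mean. Anonymous (2027), our starting point, showed that for a recursively fitted Gaussian the two contribute equally to the KL divergence at leading order. That paper then looked for its laws in the token histograms of GPT-2. It reported qualitative agreement and left a distributional theory of mixed training open.

Its testbed and its experiment differ in one basic respect. A language model learns how a token depends on its context, and it generates the contexts from which its successor learns. *What does recursive training do to that dependence?* Independent samples cannot model this, and one-token histograms do not measure it.

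We answer the question for linear autoregressions, the sequence version of the Gaussian testbed. *The model replaces the memory of the data by memory of its own making.* Each fit mistakes chance correlations for structure, and the next sequence then really has that structure. At long context these correlations accumulate until almost all of a token's variance is determined by the preceding tokens. We call this *spectral collapse*. It can occur while the one-token distribution remains exactly correct (Remark 1).

**Contributions.** We prove three laws for scalar autoregressions fitted by least squares, all in the diffusion limit $n\to\infty$, $t=n\tau$ of Theorem 1.

1. **A universal endpoint, with all its rates** (Theorem 2, Proposition 1). Without real data the partial autocorrelations become independent Beta variables, whatever the stable starting model. We find every eigenvalue of the dynamics. The bias of least squares is what keeps the loop stable.
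2. **Spectral collapse at long context** (Theorems 3 and 4). Without real data, as $p\to\infty$, the $k$th Fourier coefficient of the log spectrum forgets its initial value like $e^{-k\tau}$. The share of new variance tends to zero at every $\tau>0$. At equilibrium the limiting power spectrum has dimension $1/2$.
3. **The mixing law** (Proposition 2, Theorem 5). With $m$ real examples per generation from a fixed autoregressive source, the steady state is explicit. Both expected KL divergences vanish if $m\gg p$, and spectral collapse persists if $m\ll p$.

**Earlier work.** Closed-form analyses of collapse include regression with externally supplied inputs (Dohmatob et al., 2024) and independent Gaussian data under accumulation (Turgeman & Tirer, 2026). The closest is Jangjoo et al. (2025), who derive a Fokker–Planck equation for exponential families with independent samples and bounded statistics. Their real-data weight $e^{-2m\,\mathrm{KL}}$ reappears here. Without real data their maximum-likelihood process is absorbed, whereas ours is ergodic.

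The one-step bias of autoregressive least squares is due to Shaman & Stine (1988). Stine & Shaman (1989) found its fixed point, which is the mean of our limit law. To our knowledge the law of the random iteration, its rates and its long-context behaviour are new. Remarks 2 and 3 credit the tools we adapt.

## 2 PROBLEM FORMULATION

A model is a vector $a\in\mathbb R^p$, identified with the polynomial $A(z)=\sum_{j=0}^p a_jz^j$, where $a_0=1$. It generates real-valued tokens from an empty context:

$$X_s+a_1X_{s-1}+\dots+a_pX_{s-p}=\varepsilon_s\quad(s\ge1),\qquad X_s=0\quad(s\le0).\tag{1}$$

Throughout, the $\varepsilon_s$ are i.i.d. with mean zero, variance one and all moments finite. The model is *stable* if $A$ has no zero in $|z|\le1$. Stable models form a bounded open set $\mathcal D$. The real source is a stationary process of the same kind, with a fixed stable polynomial $A_*$ of degree at most $p$.

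**Definition 1** (Recursive Next-Token Training)**.** Fix $a^{(0)}\in\mathcal D$ and an integer $m\ge0$. At generation $t$, generate $X_1,\dots,X_n$ from $a^{(t)}$ with fresh noise. This gives $n$ examples, each a token with its $p$ predecessors. Add $m$ fresh independent examples from the real source. Let $a^{(t+1)}$ minimize the total squared prediction error on these $n+m$ examples, taking the minimizer of least norm in case of ties.

For Gaussian noise this is maximum likelihood for the next token. The real fraction is $m/(n+m)$.

An integral without a stated measure denotes the average over $z=e^{i\omega}$ on the unit circle. The stationary process of a stable model has spectral density $|A|^{-2}$. We write $\Gamma(a)$ for its $p\times p$ autocovariance matrix and $\kappa_1,\dots,\kappa_p\in(-1,1)$ for its partial autocorrelations. The latter are coordinates on $\mathcal D$.

**Definition 2** (Measures of Collapse)**.** The *innovation share* of a stable model is

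$$\iota(a)=\Big(\int|A|^{-2}\Big)^{-1}=\prod_{k=1}^p(1-\kappa_k^2).$$

It is the fraction of a token's stationary variance that its context does not determine. We also set

$$F(a)=\int\Big|\frac{A}{A_*}\Big|^2,\qquad R(a)=\int\Big|\frac{A_*}{A}\Big|^2,\qquad D_{\rm fwd}=\frac{F-1}2,\qquad D_{\rm rev}=\frac{R-1}2.$$

Both $F$ and $R$ are at least one. For Gaussian noise, $D_{\rm fwd}$ and $D_{\rm rev}$ are the forward and reverse KL divergences per token. For other noise they are half the corresponding excess squared prediction errors.

**Remark 1** (The two known mechanisms are switched off)**.** Definition 1 holds the mean and noise variance at their true values. When $m=0$, rescaling a sequence does not change its least-squares coefficients. Our laws for $a$ therefore also hold when the noise variance is estimated, or set to any positive value by any rule. In particular, with Gaussian noise one can rescale each stable model so that its stationary one-token distribution equals the true one. The collapse of $\iota$ is unaffected.

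## 3 SPECTRAL COLLAPSE THEORY

### 3.1 The Limit Dynamics

Write $\partial_j=\partial/\partial a_j$, and define on $\mathcal D$

$$V=\Gamma^{-1},\qquad \beta_j=\sum_{l=1}^p\partial_lV_{jl},\qquad \Delta=\sqrt{\frac{A(1)A(-1)}{\det\Gamma}}.$$

**Theorem 1** (Diffusion Limit and Steady State)**.** *Fix $p$, $m$ and $a^{(0)}\in\mathcal D$. As $n\to\infty$, the process $(a^{(\lfloor n\tau\rfloor)})_{\tau\ge0}$ converges in law to the diffusion $a(\tau)$ with generator*

$$L_m=\frac12\sum_{j,l}V_{jl}\,\partial_j\partial_l+\Big(\beta-\frac m2V\nabla F\Big)\cdot\nabla.\tag{2}$$

*This diffusion never leaves $\mathcal D$. It is reversible with respect to the probability measure*

$$\pi_m(da)\propto\Delta(a)\,e^{-mF(a)}\,da,\tag{3}$$

*and its law converges to $\pi_m$ in total variation as $\tau\to\infty$.*

*Proof sketch.* To leading order, one generation has covariance $V/n$, and its synthetic data contribute the bias $\beta/n$. A residue computation gives $\beta=V\nabla\log\Delta$, which makes the generator symmetric. The function $1/\Delta$ is an eigenfunction of $L_0$ that blows up at the boundary, and this prevents escape. Full proof in Appendices A.2 and A.3. □

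### 3.2 The Universal Endpoint

For the rest of this section $m=0$ and $\pi=\pi_0$.

**Theorem 2** (Exact Law and Relaxation Rates)**.** *For every $p\ge1$:*

1. ***Endpoint.*** *Under $\pi$ the partial autocorrelations are independent, with*

$$\frac{1+\kappa_k}{2}\sim\begin{cases}\mathrm{Beta}(k+1,\,k+1),&k\text{ odd},\\ \mathrm{Beta}(k,\,k+2),&k\text{ even}.\end{cases}\tag{4}$$

2. ***Loss of innovation.*** *The expected innovation share is*

$$\mathbb E_\pi\,\iota=\prod_{k\le p}\frac{2k+2}{2k+3}\prod_{\substack{k\le p\\k\text{ even}}}\frac{k(k+2)}{(k+1)^2}\ \sim\ \frac{3\pi^{3/2}}{16\sqrt p}\qquad(p\to\infty).\tag{5}$$

*Moreover, $\sqrt p\,\iota$ converges in law to a positive finite random variable.*

3. ***Rates.*** *The space $L^2(\pi)$ has an orthogonal basis of polynomial eigenfunctions of $-L_0$. They are indexed by the integer partitions $\lambda$ with parts at most $p$, and the eigenvalues are*

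$$\Lambda(\lambda)=\sum_i\lambda_i+\#\{(i,l):\ i\le l,\ \lambda_i+\lambda_l>p\}.\tag{6}$$

*In particular, the spectral gap is exactly $1$ for every $p\ge2$.*

*Proof sketch.* Both $\Delta$ and the Jacobian of $\kappa\mapsto a$ factor over the $\kappa_k$. The entries of $V$ are quadratic in $a$ and $\beta$ is affine, so $L_0$ does not raise polynomial degree. It is triangular in a suitable ordering of the monomials. Full proof in Appendix A.4. □

The law of $\kappa_k$ depends neither on the real data nor on the context length $p\ge k$. For $p=1$ the coefficient ends with density $\frac34(1-a_1^2)$. For $p=1024$, Eq. (5) gives an expected innovation share of about $3.3\%$, even if the original data were white noise.

**Remark 2** (Attribution)**.** Jones (1987) used the same Jacobian to show that the uniform law on $\mathcal D$ has independent Beta partial autocorrelations. Such sequences also underlie the random matrix models of Killip & Nenciu (2004). Our variance $\operatorname{Var}\kappa_k\sim1/(2k)$ is their scale at Dyson index four. The triangularity argument is modelled on the one for Cherednik operators (Opdam, 1995).

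For independent Gaussian samples, debiasing halves the quadratic term of the forward KL (Anonymous, 2027). Here debiasing destroys stability.

**Proposition 1** (Debiasing Produces a Unit Root)**.** *Replace each fit $\hat a$ by the bias-corrected fit $\hat a-\beta(\hat a)/n$. The limiting generator becomes $L^{\rm u}=\frac12\sum V_{jl}\partial_j\partial_l$. From any stable start, its diffusion reaches $\partial\mathcal D$ in expected time at most $2\log2$. Moreover, with the constant $\theta=-\frac12\operatorname{div}\beta$,*

$$L_0f=\Delta^{-1}(L^{\rm u}+\theta)(\Delta f).$$

*Proof sketch.* Without the drift, $a_p$ is a Wright–Fisher diffusion on $[-1,1]$. The identity follows from $L_0\Delta^{-1}=\theta\Delta^{-1}$. Full proof in Appendix A.5. □

Thus the least-squares loop is the Doob transform of the unbiased loop by $\Delta$, a function that vanishes exactly at the edge of stability.

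### 3.3 Long Context: Memory Is Overwritten

Write $\log A(z)=\sum_{k\ge1}c_kz^k$. Up to sign, $c_k$ is the Fourier coefficient of the log spectral density at lag $k$. At long context these coordinates decouple.

**Theorem 3** (Exact Long-Context Dynamics)**.** *Start the diffusion from a fixed stable polynomial, padded with zeros, and let $p\to\infty$. For every $N$, the processes $c_1,\dots,c_N$ converge jointly in law to*

$$c_k(\tau)=\underbrace{e^{-k\tau}c_k(0)}_{\text{inherited memory}}+\underbrace{\mathbf 1_{\{k\text{ even}\}}\frac{1-e^{-k\tau}}{2k}+\int_0^\tau e^{-k(\tau-s)}\,dW_k(s)}_{\text{invented memory}},\tag{7}$$

*where the $W_k$ are independent standard Brownian motions. For every fixed $\tau>0$, we have $\iota(a(\tau))\to0$ in probability.*

*Proof sketch.* The equation for $\log A$ is linear apart from terms involving the last few coefficients of $A$. These are pulled towards zero at rate $p$. The limit has $\operatorname{Var}c_k\sim1/(2k)$, which is too rough for $|A|^{-2}$ to be integrable. Full proof in Appendix A.6. □

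The initial model enters Eq. (7) only through its polynomial evaluated at $e^{-t/n}z$. Inherited structure thus survives up to lags of order $n/t$. Longer lags carry noise whose variances have a divergent sum.

### 3.4 Long Context: A Spectrum of Dimension One Half

Take an infinite independent sequence with the laws (4). Its first $p$ terms define an equilibrium model of order $p$. Let $f_p=\iota/|A|^2$ be that model's normalized spectral density.

**Theorem 4** (Spectral Condensation)**.** *Almost surely, $f_p(\omega)\,d\omega/2\pi$ converges weakly to a probability measure $\mu$ satisfying*

$$\lim_{r\to0}\frac{\log\mu([\omega-r,\omega+r])}{\log r}=\frac12\qquad\text{for }\mu\text{-almost every }\omega.$$

*In particular, $\mu$ has no atoms, is singular, and has Hausdorff dimension $1/2$.*

*Proof sketch.* Away from the frequencies $0$ and $\pi$, the process $k^{-s(s-1)/2}f_k^s$ is comparable to a supermartingale. Exponents $s$ just above one bound the local mass of $\mu$ from above. Exponents just below one bound it from below. Full proof in Appendix A.7. □

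**Remark 3** (Attribution)**.** Given Theorem 2, the value $1/2$ is what the theory of random decaying coefficients predicts (Kiselev et al., 1998). For complex rotation-invariant coefficients the corresponding dimension formula is known (Simon, 2005, Section 12.7; Chhaibi & Najnudel, 2019; Alberts & Normand, 2019). Our coefficients are real and not centred, so we include a proof, using the phase-averaging idea of that literature.

## 4 MIXING AND STEADY-STATE ANALYSIS

### 4.1 An Exact Balance Between the Two Divergences

The reverse-KL cancellation of Anonymous (2027) has a counterpart for sequences that includes the effect of real data.

**Proposition 2** (Balance Law)**.** *On $\mathcal D$,*

$$L_mR=pR-m(RF-1).\tag{8}$$

*Proof sketch.* Expand $|A_*/A|^2$ in the constant function, the functions $z^j/A$ and their conjugates. On every nonconstant term the estimator's bias cancels the Itô correction. The constant term gives $pR$. Full proof in Appendix A.8. □

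Self-training pushes $R$ upwards at rate $p$, and real data pull it back with strength $m$. This identifies the threshold.

### 4.2 Real Examples Must Outnumber the Context

**Theorem 5** (Real-Data Threshold)**.** *There are constants $c,C>0$, depending only on $A_*$, such that the following hold.*

1. ***Protection.*** *If $m>p$, then*

$$\mathbb E_{\pi_m}\big[D_{\rm fwd}+D_{\rm rev}\big]\le\frac{p}{2(m-p)}.$$

*For the diffusion started at the true model, $\mathbb E\,D_{\rm rev}(a(\tau))$ obeys the same bound at every $\tau$.*

2. ***Collapse.*** *If $1\le m\le p$, then*

$$\mathbb E_{\pi_m}\iota\le C\,(m/p)^{1/3},\qquad \mathbb E_{\pi_m}R\ge c\,(p/m)^{1/3}.$$

3. ***Necessity.*** *For all $m\ge0$, we have $\mathbb E_{\pi_m}D_{\rm fwd}\ge c\,e^{-Cm/p}$.*

*Consequently, along any sequence of pairs $(m,p)$, the expected steady-state forward divergence tends to zero if and only if $m/p\to\infty$.*

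*Proof sketch.* Part 1 integrates Eq. (8). For the others we bound the normalizing constant of $\pi_m$ by shrinking the first $\ell$ partial autocorrelations. This costs entropy of order $\ell+\log p$ and leaves a loss of order $\sqrt{p/\ell}$. Part 2 takes $\ell\approx m^{2/3}p^{1/3}$ and uses the $\ell$th moment of $\iota$. Part 3 takes $\ell=p$ and compares volumes. Full proof in Appendix A.9. □

In this limit the real fraction $m/(n+m)$ tends to zero on both sides of the threshold. What matters is the number of real examples per position of context. No fixed number protects all context lengths.

## 5 CONCLUSION

A self-trained linear autoregression collapses even when mean drift and variance contraction are removed. In the large-sample limit it forgets its data at explicit rates and converges to a universal law. At long context that law produces almost fully predictable sequences, with a limiting spectrum of dimension one half. Real data prevent this when they greatly outnumber the context length, and fail when they are much scarcer.

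The results have three limitations. We take $n\to\infty$ first, and claim nothing about infinite time at fixed $n$ or about $p$ comparable to $n$; expectations refer to the limiting laws. The exponent $1/3$ in Theorem 5 is proved in one direction only. Finally, the model is scalar and linear, and we prove nothing about vector-valued or nonlinear predictors.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendix A proves every result from the standard facts stated there.

## REFERENCES

T. Alberts and R. Normand. Dimension results for the spectral measure of the circular beta ensembles. *arXiv:1912.07788*, 2019.

S. Alemohammad et al. Self-consuming generative models go MAD. In *ICLR*, 2024.

Anonymous. Model collapse in closed form: Exact Gaussian laws and their GPT-2 signatures. Submitted to *ICLR*, 2027.

O. Barndorff-Nielsen and G. Schou. On the parametrization of autoregressive models by partial autocorrelations. *Journal of Multivariate Analysis*, 3:408–419, 1973.

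P. J. Brockwell and R. A. Davis. *Time Series: Theory and Methods*. Springer, 2nd edition, 1991.

R. Chhaibi and J. Najnudel. On the circle, Gaussian multiplicative chaos and beta ensembles match exactly. *arXiv:1904.00578*, 2019.

E. Dohmatob, Y. Feng, and J. Kempe. Model collapse demystified: The case of regression. In *NeurIPS*, 2024.

S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

I. Gohberg and A. Semencul. On the inversion of finite Toeplitz matrices and their continuous analogs. *Matematicheskie Issledovaniya*, 7, 1972.

F. Jangjoo, M. Marsili, and Y. Roudi. Lost in retraining: Roaming the parameter space of exponential families under closed-loop learning. *arXiv:2506.20623*, 2025.

M. C. Jones. Randomly choosing parameters from the stationarity and invertibility region of autoregressive-moving average models. *Applied Statistics*, 36:134–138, 1987.

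R. Khasminskii. *Stochastic Stability of Differential Equations*. Springer, 2nd edition, 2012.

R. Killip and I. Nenciu. Matrix models for circular ensembles. *International Mathematics Research Notices*, 2004(50):2665–2701, 2004.

A. Kiselev, Y. Last, and B. Simon. Modified Prüfer and EFGP transforms and the spectral analysis of one-dimensional Schrödinger operators. *Communications in Mathematical Physics*, 194:1–45, 1998.

E. M. Opdam. Harmonic analysis for certain representations of graded Hecke algebras. *Acta Mathematica*, 175:75–121, 1995.

R. G. Pinsky. *Positive Harmonic Functions and Diffusion*. Cambridge University Press, 1995.

R. Schaeffer, J. Kazdan, A. C. Arulandu, and S. Koyejo. Position: Model collapse does not mean what you think. *arXiv:2503.03150*, 2025.

P. Shaman and R. A. Stine. The bias of autoregressive coefficient estimators. *Journal of the American Statistical Association*, 83:842–848, 1988.

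I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature*, 631:755–759, 2024.

B. Simon. *Orthogonal Polynomials on the Unit Circle*, Parts 1 and 2. American Mathematical Society, 2005.

R. A. Stine and P. Shaman. A fixed point characterization for bias of autoregressive estimators. *Annals of Statistics*, 17:1275–1284, 1989.

A. T. Suresh, A. Thangaraj, and A. N. K. Khandavally. Rate of model collapse in recursive training. *arXiv:2412.17646*, 2024.

R. Turgeman and T. Tirer. Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. *arXiv:2611.00259*, 2026.

# APPENDIX

## A FULL PROOFS

### A.1 Standard Facts

**(F1) Partial autocorrelations** (Barndorff-Nielsen & Schou, 1973; Brockwell & Davis, 1991, Section 5.2). The recursion

$$A_0=1,\qquad A_k(z)=A_{k-1}(z)-\kappa_kz^kA_{k-1}(1/z),\qquad A=A_p\tag{9}$$

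defines a diffeomorphism $(-1,1)^p\to\mathcal D$. The best linear prediction from $j$ preceding tokens has error variance $\prod_{k>j}(1-\kappa_k^2)^{-1}$. This gives the product formula for $\iota$, and also $\det\Gamma=\prod_k(1-\kappa_k^2)^{-k}$.

**(F2) Inverse autocovariance** (Gohberg & Semencul, 1972).

$$V_{jl}=\sum_{i=1}^{\min(j,l)}\big(a_{j-i}a_{l-i}-a_{p-j+i}a_{p-l+i}\big).\tag{10}$$

Put $u_j=z^j/A$, $A^\#(z)=z^pA(1/z)$ and $B=A^\#/A$. The generating-function form of Eq. (10) is

$$K(z,w):=\sum_{j,l}V_{jl}\,u_j(z)u_l(w)=\frac{zw\,(1-B(z)B(w))}{1-zw}.\tag{11}$$

**(F3) Diffusion approximation** (Ethier & Kurtz, 1986, Section 7.4). Consider a non-exploding diffusion with smooth coefficients and positive definite covariance, and a sequence of processes with the same starting point. Suppose that, up to exit from each compact set, their jumps are uniformly $o(1)$. Suppose also that their accumulated drifts and covariations differ from those prescribed by the generator by terms tending to zero in probability, uniformly on bounded time intervals. Then they converge in law to the diffusion. By localization, this applies on an open subset of Euclidean space.

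**(F4) Reversible diffusions** (Pinsky, 1995, Chapter 4; Khasminskii, 2012, Chapter 4). On a connected open set, let $V$ be smooth and positive definite, and let $w$ be a smooth positive probability density. If the diffusion generated by $\frac1{2w}\operatorname{div}(wV\nabla\,\cdot\,)$ does not explode, it is reversible for $w$. It then converges to $w$ in total variation from every starting point.

**(F5) Orthogonal polynomials** (Simon, 2005, Sections 1.5, 1.7 and 2.2). For any sequence $\kappa_k\in(-1,1)$, put $f_k=|A_k|^{-2}\prod_{j\le k}(1-\kappa_j^2)$. There is a probability measure $\mu$ whose Fourier coefficients up to order $k$ agree with those of $f_k\,d\omega/2\pi$, for every $k$. Its orthonormal polynomials satisfy $|\varphi_k|^2=1/f_k$ on the circle. With $S_k=\sum_{j=0}^k1/f_j$, every polynomial $q$ of degree at most $k$ satisfies

$$|q(e^{i\omega})|^2\le S_k(\omega)\int|q|^2\,d\mu,\qquad\text{and}\qquad\mu(\{\omega\})\le\frac1{S_k(\omega)}.\tag{12}$$

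### A.2 The Bias Is a Gradient

**Lemma 1.** *With both sums restricted to $0\le r\le p$ and $r\equiv j\pmod2$,*

$$\beta_j=-ja_j+\sum_{r<j}a_r-\sum_{r>p-j}a_r.\tag{13}$$

*Moreover,*

$$(\Gamma\beta)_j=\int\big(K(z,\bar z)+K(z,z)\big)\,\bar u_j=\partial_j\log\Delta.\tag{14}$$

*Proof.* Apply $\partial_l$ to Eq. (10) and sum over $l$. The first product contributes when $i=j-l$, giving the first sum in Eq. (13). The second product contributes when $i=j+l-p$, giving $-a_j$ for each of $j$ values of $l$. It also contributes when $i=2l-p$, giving the last sum.

All circle averages below are real because $A$ has real coefficients. From $\Gamma_{jk}=\int u_j\bar u_k$ and $\partial_lu_j=-u_ju_l$,

$$-\partial_l\Gamma_{jk}=\int u_ju_l\bar u_k+\int u_ku_l\bar u_j.\tag{15}$$

Differentiating $\Gamma V=I$ gives $(\Gamma\beta)_j=-\sum_{k,l}(\partial_l\Gamma_{jk})V_{kl}$. Together with Eq. (15), this is the first equality in Eq. (14). Equation (15) also gives

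$$-\partial_j\log\det\Gamma=2\int K(z,\bar z)\,\bar u_j.$$

It remains to compute $\int K(z,z)\bar u_j$. Replace $\bar u_j$ by $u_j(1/z)=z^{p-j}/A^\#(z)$, and move the contour to a circle of radius slightly below one. In Eq. (11), the term containing $B^2$ gives the integrand

$$\frac{z^{p-j+1}A^\#(z)}{(1-z^2)A(z)^2}\,dz,$$

which is analytic inside the contour and contributes nothing. The other term is

$$\frac1{2\pi i}\oint\frac{z\,u_j(1/z)}{1-z^2}\,dz.$$

Outside the contour this integrand has poles only at $\pm1$, and it is $O(z^{-2})$ at infinity. The integral therefore equals

$$\tfrac12\big(u_j(1)+u_j(-1)\big)=\tfrac12\,\partial_j\log\big(A(1)A(-1)\big).$$

Adding the two contributions proves Eq. (14). □

### A.3 Proof of Theorem 1 (Diffusion Limit)

**Step 1: One generation.** All estimates are uniform for $a$ in a compact subset of $\mathcal D$. Let $x_s=(X_{s-1},\dots,X_{s-p})^\top$, and write a real example as a context $y$ with target $Y$. Set

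$$G=\frac1n\Big(\sum_sx_sx_s^\top+\sum_{\rm real}yy^\top\Big),\qquad M=\frac1n\sum_sx_s\varepsilon_s,\qquad U=\sum_{\rm real}y\,(Y+a\cdot y).$$

The normal equations read $G(\hat a-a)=-M-U/n$. We have $\mathbb EM=0$ and $\mathbb EU=\frac m2\nabla F$.

Write $1/A=\sum_h\psi_hz^h$, with $\psi_h=0$ for $h<0$. The $\psi_h$ decay geometrically, and $X_s=\sum_{h<s}\psi_h\varepsilon_{s-h}$. Hence $\mathbb EG=\Gamma+O(1/n)$ and $n\,\mathbb E[MM^\top]\to\Gamma$.

Each entry of $\sum x_sx_s^\top$ or $\sum x_s\varepsilon_s$ is a combination, with summable coefficients, of sums $\sum_s\varepsilon_{s-h}\varepsilon_{s-h'}$. After centring, each of these is a martingale with $L^q$ norm $O(\sqrt n)$, by Burkholder's inequality. So $G-\Gamma$ and $M$ are $O(n^{-1/2})$ in every $L^q$. The event

$$\Omega_n=\{\|G-\Gamma\|+|M|+|U|/n\le n^{-1/3}\}$$

therefore has probability $1-O(n^{-10})$. On it, $|\hat a-a|=O(n^{-1/3})$ and

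$$\hat a-a=-VM+V(G-\Gamma)VM-VU/n+O_{L^2}(n^{-3/2}).\tag{16}$$

To find the mean of the second term, separate the $\varepsilon_s$ component of $X_i$ and $X_{i'}$:

$$\mathbb E[X_iX_{i'}X_{s-l}\varepsilon_s]=\psi_{i-s}\,\mathbb E[X_{i'}X_{s-l}]+\psi_{i'-s}\,\mathbb E[X_iX_{s-l}].$$

The third moment of the noise does not appear, because it multiplies $\mathbb EX_{s-l}=0$. Let $\gamma(h)=\int z^h|A|^{-2}$. Summing over positions and using geometric decay gives

$$n\,\mathbb E[G_{jk}M_l]\longrightarrow\sum_{h\ge0}\psi_h\big(\gamma(h+j-k+l)+\gamma(h+k-j+l)\big)=-\partial_l\Gamma_{jk},$$

where the last equality is Eq. (15). Since $\partial_lV=-V(\partial_l\Gamma)V$, we obtain $n\,\mathbb E[V(G-\Gamma)VM]\to\beta$.

By Cauchy–Schwarz, restricting the terms of Eq. (16) to $\Omega_n$ changes their first two moments by $o(1/n)$. Thus

$$n\,\mathbb E[\hat a-a;\Omega_n]\to\beta-\tfrac m2V\nabla F,\qquad n\,\mathbb E[(\hat a-a)(\hat a-a)^\top;\Omega_n]\to V.\tag{17}$$

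**Step 2: Symmetry.** By definition $\beta$ is the divergence of $V$, and by Lemma 1 it equals $V\nabla\log\Delta$. Hence

$$L_mf=\frac1{2w}\operatorname{div}(wV\nabla f),\qquad w=\Delta e^{-mF}.$$

**Step 3: No escape.** Equation (9) gives $A(\pm1)=\prod_k(1-(\pm1)^k\kappa_k)$. With (F1),

$$\Delta=\prod_{k\text{ odd}}(1-\kappa_k^2)^{(k+1)/2}\prod_{k\text{ even}}(1-\kappa_k^2)^{k/2}(1-\kappa_k).\tag{18}$$

So $\Delta\le2^p$, and $\Delta\to0$ at $\partial\mathcal D$. Step 2 gives

$$L_0\log\Delta=\tfrac12\operatorname{div}\beta+\tfrac12\,\beta\cdot\nabla\log\Delta.$$

By the chain rule,

$$L_0\Delta^{-1}=\Delta^{-1}\big(-L_0\log\Delta+\tfrac12\,\beta\cdot\nabla\log\Delta\big)=\theta\Delta^{-1}.\tag{19}$$

Here $\theta=-\frac12\operatorname{div}\beta$ is constant by Eq. (13). It follows that

$$L_m\Delta^{-1}=\big(\theta+\tfrac m2\,\beta\cdot\nabla F\big)\Delta^{-1}\le C\Delta^{-1},$$

since $\beta$ and $F$ are polynomials on a bounded set. By optional stopping, the probability that $\Delta$ falls to $\delta$ by time $\tau$ is at most $\delta e^{C\tau}/\Delta(a^{(0)})$. Letting $\delta\to0$ proves non-explosion.

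**Step 4: Convergence.** Before exit from a compact set, the probability that $\Omega_n$ fails in any of $O(n)$ generations tends to zero. We may therefore set the increment to zero whenever it fails. Equation (17) and (F3) give convergence of the chain, and (F4) gives the remaining claims. □

### A.4 Proof of Theorem 2 (Law and Rates)

**Part 1.** At step $k$, Eq. (9) applies $I-\kappa_kJ$ to the $k-1$ existing coefficients, where $J$ reverses their order. It then appends $-\kappa_k$. The absolute Jacobian of this step is

$$(1-\kappa_k)^{\lfloor k/2\rfloor}(1+\kappa_k)^{\lfloor(k-1)/2\rfloor}.$$

Multiplying by Eq. (18) shows that $\pi$ is a product measure in $\kappa$. Its $k$th factor has density proportional to

$$(1-x^2)^k\quad(k\text{ odd}),\qquad(1-x^2)^k\,\frac{1-x}{1+x}\quad(k\text{ even}).\tag{20}$$

This is Eq. (4).

**Part 2.** Beta moments give

$$\mathbb E\kappa_k=-\frac{\mathbf 1_{\{k\text{ even}\}}}{k+1},\qquad \mathbb E(1-\kappa_k^2)=\frac{2k+2}{2k+3}\left(\frac{k(k+2)}{(k+1)^2}\right)^{\mathbf 1_{\{k\text{ even}\}}}.\tag{21}$$

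In particular $\mathbb E\kappa_k^2=1/(2k)+O(k^{-2})$. Also $\mathbb E|\kappa_k|^q=O(k^{-q/2})$ for each $q>0$.

Independence gives the products in Eq. (5). The first is asymptotic to $\frac34\sqrt{\pi/p}$ by Stirling's formula. The second tends to $\pi/4$ by Wallis's formula.

The independent variables $\log(1-\kappa_k^2)+1/(2k)$ have means and variances $O(k^{-2})$. Their series converges almost surely, which proves the claim about $\sqrt p\,\iota$.

**Part 3.** Write a monomial of degree at most $N$ as $a_{\lambda_1}\cdots a_{\lambda_N}$, padding with factors $a_0=1$. The operator $L_0$ replaces one factor $a_j$ by $\beta_j$, or one unordered pair $a_ja_l$ by $V_{jl}$, and sums over all such choices with $j,l\ge1$. Give the monomial the weight

$$\sum_i\big(\lambda_i-\tfrac p2-\tfrac14\big)^2.$$

Fix $j,l$. Let $b_s$ be the product $a_xa_y$ with $x-y=j-l$ and $x+y=s$, or zero if there are no such indices in $\{0,\dots,p\}$. Its weight increases with $|s-p-\frac12|$. Equation (10) reads

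$$V_{jl}=\sum_{s<j+l}b_s-\sum_{s>2p-j-l}b_s.$$

If $j+l\le p$, every term is heavier than $a_ja_l=b_{j+l}$. If $j+l>p$, the overlapping terms cancel and leave

$$V_{jl}=\sum_{s\le2p-j-l}b_s-\sum_{s\ge j+l}b_s.$$

This is $-a_ja_l$ plus heavier terms. The same cancellation in Eq. (13) shows that $\beta_j$ is $-(j+\mathbf 1_{\{2j>p\}})a_j$ plus heavier terms.

Thus $L_0$ is triangular on polynomials of degree at most $N$, with diagonal entries $-\Lambda(\lambda)$. Polynomials are bounded on $\mathcal D$, so Itô's formula shows that the Markov semigroup acts on this space as $e^{\tau L_0}$. The semigroup is self-adjoint in $L^2(\pi)$, so the space has an orthogonal eigenbasis. Finally, polynomials are dense in $L^2(\pi)$.

For $p\ge2$, the smallest nonzero value of Eq. (6) is $\Lambda((1))=1$. □

### A.5 Proof of Proposition 1 (Debiasing)

Since $\beta$ is affine, the correction subtracts $\beta(a)$ from the first limit in Eq. (17) and leaves the second unchanged. This gives the generator $L^{\rm u}$.

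Equation (10) gives $V_{pp}=1-a_p^2$. The function

$$g(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$$

takes values in $[0,2\log2]$ and satisfies $L^{\rm u}g(a_p)=1$. Dynkin's formula bounds the expected exit time from every compact subset of $\mathcal D$ by $2\log2$. Monotone convergence gives the same bound for $\mathcal D$.

Finally, Eq. (19), the product rule and $V\nabla\Delta^{-1}=-\Delta^{-1}\beta$ give

$$L_0(h/\Delta)=\Delta^{-1}(L^{\rm u}h+\theta h).$$

Take $h=\Delta f$. □

### A.6 Proof of Theorem 3 (Long-Context Dynamics)

**Step 1: The equation for $\log A$.** Let $d\in\{1,2\}$ have the parity of $p$. Equation (13) is equivalent to

$$\sum_j\beta_jz^j=-zA'(z)+\frac{z^2A(z)-z^dA^\#(z)}{1-z^2}.$$

By Itô's formula, $\log A(z)$ and $\log A(w)$ have covariation rate $K(z,w)$. The drift of $\log A(z)$ is

$$-z(\log A)'(z)+\frac{z^2}{2(1-z^2)}+\frac{\frac12z^2B(z)^2-z^dB(z)}{1-z^2}.\tag{22}$$

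If $B$ is replaced by zero in Eqs. (11) and (22), comparing coefficients gives

$$dc_k=\big(-kc_k+\tfrac12\mathbf 1_{\{k\text{ even}\}}\big)\,d\tau+dW_k,$$

whose solution is Eq. (7).

**Step 2: The terms with $B$ vanish.** Stop at the time $T$ when $(c_1,\dots,c_N)$ leaves a fixed ball, and take $p>2N$. Constants in this step do not depend on $p$.

Before $T$, the Taylor coefficients of $A$ and $1/A$ up to order $N$ are bounded. All Taylor coefficients of $B$ are bounded by one, because $|B|=1$ on the circle. Since $A^\#=AB$, the vector $v=(a_p,a_{p-1},\dots,a_{p-N})$ is bounded too.

For $0\le i\le N$, Eqs. (13) and (10) give, after cancellation,

$$\beta_{p-i}=-p\,a_{p-i}+O(1),\qquad V_{p-i,p-i}=\sum_{r=0}^i(a_r^2-a_{p-r}^2)=O(1).$$

Itô's formula for $|v|^2$ now yields

$$\mathbb E\int_0^{\tau\wedge T}|v|^2\,ds\le\frac{C(1+\tau)}p.$$

The coefficients of $B=A^\#/A$ up to order $N$ are $O(|v|)$. So the drift and covariation rate of $(c_1,\dots,c_N)$ differ from those of Eq. (7) by $O(|v|)$. The integrated error tends to zero, and (F3) gives convergence.

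**Step 3: Collapse at every positive time.** Fix $\tau>0$, and let $H(z)=\exp(-\sum_kc_k(\tau)z^k)$ with the limiting coefficients. Almost surely $H$ is analytic in the open disc. For every $\omega$, the Gaussian variable $\log|H(re^{i\omega})|$ has variance

$$\sum_kr^{2k}\cos^2(k\omega)\,\frac{1-e^{-2k\tau}}{2k}\longrightarrow\infty\qquad(r\uparrow1).$$

It therefore has probability zero of converging to a finite limit. A nonzero function in the Hardy space $H^2$ has finite nonzero radial limits almost everywhere. By Fubini's theorem, $H$ almost surely does not belong to that space. Its Taylor coefficients thus satisfy $\sum_j\psi_j^2=\infty$.

For finite $p$, the coefficients of $1/A$ satisfy $1/\iota\ge\sum_{j\le N}\psi_j^2$. The right side is a continuous function of $c_1,\dots,c_N$. Let $p\to\infty$ and then $N\to\infty$. □

### A.7 Proof of Theorem 4 (Dimension)

Weak convergence follows from (F5). Let $\mathcal F_k=\sigma(\kappa_1,\dots,\kappa_k)$. Call a compact set of frequencies *admissible* if it avoids $0$ and $\pi$.

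**Lemma 2.** *Fix $s\in[0,3/2]$ and an admissible set $J$. For each $\omega\in J$, the process*

$$(k+1)^{-s(s-1)/2}f_k(\omega)^s,\qquad k\ge0,$$

*lies within a constant factor of a positive supermartingale. The factor is deterministic and uniform over $J$.*

*Proof.* Put $z=e^{i\omega}$ and $\zeta_k=z^kA_{k-1}(1/z)/A_{k-1}(z)$. Then $\zeta_k$ is $\mathcal F_{k-1}$-measurable and $|\zeta_k|=1$. Equation (9) gives

$$P_k:=\frac{f_k}{f_{k-1}}=\frac{1-\kappa_k^2}{|1-\kappa_k\zeta_k|^2},\qquad \zeta_{k+1}=z\,\frac{\zeta_k-\kappa_k}{1-\kappa_k\zeta_k}=z\zeta_k+O(|\kappa_k|).$$

For $|\kappa_k|\le1/2$,

$$P_k^s=1+2s\kappa_k\operatorname{Re}\zeta_k+\kappa_k^2\big[s(s-1)+s(s+1)\operatorname{Re}(\zeta_k^2)\big]+O(|\kappa_k|^3).$$

The region $|\kappa_k|>1/2$ contributes $O(e^{-ck})$ to the expectations below. Indeed, $P_k\le2/(1-|\kappa_k|)$, the exponent $s$ is below two, and the densities (20) vanish to order at least $\max(1,k-1)$ at $\pm1$. By Eq. (21),

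$$\mathbb E[P_k^s\mid\mathcal F_{k-1}]=1+\frac{s(s-1)}{2k}+\frac{g_k(\zeta_k)}k+O(k^{-3/2}),$$

where

$$g_k(\zeta)=\operatorname{Re}\Big[\tfrac{s(s+1)}2\zeta^2-s\big(1+(-1)^k\big)\zeta\Big].$$

We remove this oscillating term with

$$h_k(\zeta)=\operatorname{Re}\Big[\frac{s(s+1)}2\frac{\zeta^2}{1-z^2}-\frac{s\zeta}{1-z}-\frac{s(-1)^k\zeta}{1+z}\Big].$$

These functions are bounded and Lipschitz on the circle, uniformly for $\omega\in J$. They satisfy $h_k(\zeta)-h_{k+1}(z\zeta)=g_k(\zeta)$.

Set $N_k=f_k^s\exp\big(h_{k+1}(\zeta_{k+1})/(k+1)\big)$. Then

$$\frac{N_k}{N_{k-1}}=P_k^s\Big(1-\frac{g_k(\zeta_k)}k+O\Big(\frac{|\kappa_k|}k+\frac1{k^2}\Big)\Big).$$

Consequently, for all $k\ge1$,

$$\mathbb E[N_k\mid\mathcal F_{k-1}]\le N_{k-1}\exp\Big(\frac{s(s-1)}{2k}+Ck^{-3/2}\Big).$$

Dividing $N_k$ by the product of these deterministic factors gives the supermartingale. □

**Step 1: The two excluded frequencies.** We have $f_k(0)=\prod_{j\le k}\frac{1+\kappa_j}{1-\kappa_j}$. The $j$th factor has mean $(j+1)/j$ for odd $j$ and $j/(j+1)$ for even $j$. Hence $\mathbb Ef_k(0)\le2$.

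By Fatou's lemma, $\liminf f_k(0)<\infty$ almost surely. So $S_k(0)\to\infty$, and Eq. (12) gives $\mu(\{0\})=0$. The same holds at $\pi$, because the odd $\kappa_j$ are symmetric. It therefore suffices to work on an arbitrary admissible set $J$.

Choose admissible sets $J\subset J'\subset J''$, each in the interior of the next, and fix $\eta\in(0,1/2)$. Write $b_r(\omega)=\mu([\omega-r,\omega+r])$. Let $\mathbb Q$ be the joint law of the sequence $\kappa$ and a frequency $\omega$ drawn from $\mu$.

**Step 2: Upper bound on local mass.** Let $\Phi_k$ be the Fejér kernel of degree $k$. It is at least $ck$ on $[-1/k,1/k]$, and it is uniformly bounded outside any fixed neighbourhood of zero. By (F5), on $J'$,

$$k\,b_{1/k}\le C\,\Phi_k*\mu=C\,\Phi_k*f_k\le C\,\Phi_k*(f_k\mathbf 1_{J''})+C.$$

Young's inequality and Lemma 2 with $s=1+\eta$ give

$$\mathbb E\int_{J'}\big(k\,b_{1/k}(x)\big)^{1+\eta}dx\le Ck^{\eta(1+\eta)/2}.$$

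If $|x-\omega|\le1/(2k)$, then $b_{1/(2k)}(\omega)\le b_{1/k}(x)$. Averaging over such $x$ and using Fubini's theorem gives, for large $k$,

$$\mathbb E\int_Jb_{1/(2k)}^{\eta}\,d\mu\le k\,\mathbb E\int_{J'}b_{1/k}(x)^{1+\eta}\,dx\le Ck^{-\eta(1-\eta)/2}.$$

By Markov's inequality,

$$\mathbb Q\big(\omega\in J,\ b_{1/(2k)}(\omega)>k^{-1/2+\eta}\big)\le Ck^{-\eta^2/2}.$$

Apply the Borel–Cantelli lemma along powers of two, and use monotonicity in $r$. This gives $\liminf_{r\to0}\log b_r/\log r\ge\frac12-\eta$, $\mathbb Q$-almost surely on $J$.

**Step 3: Lower bound on local mass.** Lemma 2 with $s=1$ gives $\mathbb E[f_N\mid\mathcal F_j]\le Cf_j$ on $J'$ for $N\ge j$. Integrate against an $\mathcal F_j$-event and a continuous nonnegative function supported in $J'$, and let $N\to\infty$. By a monotone class argument,

$$\mathbb Q\le Cf_j\cdot(\mathbb P\otimes d\omega)\qquad\text{on }\mathcal F_j\otimes\mathrm{Borel}(J).$$

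Let $T$ be the first $j\ge k$ with $f_j(\omega)<k^{1/2-\eta}$. Apply the last bound to each event $\{T=j\}$, and then use optional stopping in Lemma 2 with $s=1-\eta$:

$$\begin{aligned}\mathbb Q(\omega\in J,\ T\le2k)&\le C\int_J\mathbb E[f_T;\,T\le2k]\,d\omega\\&\le Ck^{\eta(1/2-\eta)}\int_J\mathbb E f_{T\wedge2k}^{1-\eta}\,d\omega\ \le\ Ck^{-\eta^2/2}.\end{aligned}$$

Borel–Cantelli along powers of two gives $S_k(\omega)=O(k^{1/2+\eta})$, $\mathbb Q$-almost surely on $J$.

Put $N=\lceil1/\eta\rceil$ and $h=\lfloor k/N\rfloor$, and consider

$$q(w)=\Big(\frac1h\sum_{j=0}^{h-1}(we^{-i\omega})^j\Big)^N.$$

This polynomial has degree at most $k$, equals one at $e^{i\omega}$, and has modulus at most one on the circle. At angular distance greater than $k^{\eta-1}$ from $\omega$, its modulus is $O(1/k)$. Equation (12) gives

$$b_{k^{\eta-1}}(\omega)\ge S_k(\omega)^{-1}-O(k^{-2}).$$

Hence $\limsup_{r\to0}\log b_r/\log r\le(\frac12+\eta)/(1-\eta)$. Letting $\eta\to0$ along a sequence in Steps 2 and 3 completes the proof. □

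### A.8 Proof of Proposition 2 (Balance Law)

Let $\chi=|A_*/A|^2$ on the circle. For real $g_0,\dots,g_p$, put $g=\sum_{j\ge1}g_ju_j$. The linear map

$$(g_0,\dots,g_p)\longmapsto(g_0+g+\bar g)\,|A|^2$$

takes values in the real even trigonometric polynomials of degree at most $p$. It is injective, because $g$ has only positive frequencies. Both spaces have dimension $p+1$, so it is onto. Applying this to $|A_*|^2$ and averaging gives

$$\chi=R+g+\bar g$$

for some such $g$.

From $\partial_j\chi=-\chi(u_j+\bar u_j)$ and $\partial_lu_j=-u_ju_l$,

$$L_0R=\int\chi\Big[K(z,\bar z)+2\operatorname{Re}K(z,z)-2\operatorname{Re}\sum_j\beta_ju_j\Big].$$

Analytic functions that vanish at zero have average zero. So the constant part of $\chi$ contributes $R\operatorname{tr}(V\Gamma)=pR$. By Eq. (14), the remaining part contributes

$$2\sum_jg_j\Big[\int\big(K(z,\bar z)+K(z,z)\big)\bar u_j-(\Gamma\beta)_j\Big]=0.$$

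For the real-data term, $\partial_jR=-2\sum_l\Gamma_{jl}g_l$. Therefore

$$\nabla R\cdot V\nabla F=-2\sum_jg_j\,\partial_jF=-2\int(\chi-R)\Big|\frac A{A_*}\Big|^2=2(RF-1).$$

Substituting into Eq. (2) gives Eq. (8). □

### A.9 Proof of Theorem 5 (Threshold)

**Part 1.** Put $\bar R=m/(m-p)$. Since $F\ge1$, Eq. (8) gives $L_mR\le-(m-p)(R-\bar R)$. The process $e^{(m-p)\tau}(R(a(\tau))-\bar R)$ is thus a local supermartingale. It is bounded below on bounded time intervals, so it is a supermartingale.

At the true model $R=1$. From that start, $\mathbb ER(a(\tau))\le\bar R$ for every $\tau$, which is the stated bound on $D_{\rm rev}$. Letting $\tau\to\infty$ and using lower semicontinuity gives $\mathbb E_{\pi_m}R\le\bar R$.

Now start from $\pi_m$ and apply Dynkin's formula to $R$ on an exhausting sequence of compact sets. Use Fatou's lemma for the endpoint, and monotone convergence for the integrals of $R$ and $RF-1$. By stationarity,

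$$m\,\mathbb E_{\pi_m}(RF-1)\le p\,\mathbb E_{\pi_m}R\le\frac{pm}{m-p}.$$

The claim follows because $RF-1\ge(R-1)+(F-1)$.

**The normalizing constant.** Let $Z=\mathbb E_\pi e^{-mF}$, so that $\pi_m\le\pi/Z$. We show that for every integer $1\le\ell\le p$,

$$-\log Z\le\frac\ell2+\log(p+1)+Cm\sqrt{p/\ell}.\tag{23}$$

Let $\nu$ make the $\kappa_k$ independent, with densities proportional to $(1-x^2)^{k\vee\ell}$. By Jensen's inequality,

$$-\log Z\le D_{\rm KL}(\nu\|\pi)+m\,\mathbb E_\nu F.$$

Under $\nu$ the $\kappa_k$ are centred, with second moment $1/(2(k\vee\ell)+3)$. Equation (9) therefore gives

$$\mathbb E_\nu F\le C\,\mathbb E_\nu\int|A|^2=C\prod_{k\le p}\big(1+\mathbb E_\nu\kappa_k^2\big)\le C\sqrt{ep/\ell}.$$

Put $I_s=\int_{-1}^1(1-x^2)^s\,dx$. The densities (20) have normalizing constants $I_k$ for odd $k$ and $\frac{k+1}kI_k$ for even $k$. Under $\nu$, the term $\log\frac{1-x}{1+x}$ has mean zero, and $\log(1-x^2)\le0$. So coordinate $k$ contributes at most

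$$\log\frac{k+1}k+\log\frac{I_k}{I_{k\vee\ell}}$$

to the divergence. Since $I_s/I_{s+1}=1+1/(2s+2)$, we have $I_k/I_\ell\le\sqrt{\ell/k}$ for $k\le\ell$. Summing, and using $\ell!\ge(\ell/e)^\ell$, proves Eq. (23).

**Part 2.** Take $\ell=\lceil m^{2/3}p^{1/3}\rceil\le p$. Equation (23) gives $Z\ge e^{-C\ell}$.

For either density in Eq. (20), with $k$ replaced by $s$, the mean of $1-x^2$ is at most $1-1/(2s+3)$. Applying this $\ell$ times in each coordinate gives

$$\mathbb E_\pi\iota^\ell\le\prod_{i=0}^{\ell-1}\prod_{k=1}^p\Big(1-\frac1{2(k+i)+3}\Big)\le\Big(\frac{\ell+2}{p+\ell+2}\Big)^{\ell/2}.$$

By Jensen's inequality,

$$\mathbb E_{\pi_m}\iota\le\big(Z^{-1}\,\mathbb E_\pi\iota^\ell\big)^{1/\ell}\le C\sqrt{\ell/p}\le C'(m/p)^{1/3}.$$

Since $R\ge\iota^{-1}\min_{|z|=1}|A_*|^2$, a second use of Jensen's inequality gives the bound on $R$.

**Part 3.** With $\ell=p$, Eq. (23) gives $Z\ge e^{-C(p+m)}$.

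We have $\Delta\le2^p$. Also $(1-x^2)^k\ge1-kx^2$ gives $I_k\ge k^{-1/2}$, so

$$\int_{\mathcal D}\Delta\,da\ge\prod_{k\le p}I_k\ge p^{-p/2}.$$

A ball of radius $\delta$ in $\mathbb R^p$ has volume at most $(2\pi e\delta^2/p)^{p/2}$. Writing $a_*$ for the true coefficients, we obtain

$$\pi_m(|a-a_*|\le\delta)\le e^{C(p+m)}(9\delta)^p.$$

This is at most $1/2$ for $\delta=e^{-C(1+m/p)}/18$. Finally, since $\int A/A_*=1$,

$$F-1=\int\frac{|A-A_*|^2}{|A_*|^2}\ge c\,|a-a_*|^2.$$

Hence $\mathbb E_{\pi_m}D_{\rm fwd}\ge c\,\delta^2/4$, which is Part 3. Parts 1 and 3 together give the final equivalence. □
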